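# A Short Convergence Proof for Least Change Secant Methods in Nonlinear Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the local linear and superlinear convergence of the least change secant methods of Arenas, Martínez and Pérez for the nonlinear complementarity problem. One telescoping inequality gives both rates, with no bounded deterioration lemma and no Dennis–Moré condition. At a nondegenerate solution we use only the original assumptions. At a degenerate solution the original theorems are false as printed, and two corrections are needed: the limiting Jacobians must be nonsingular along all sequences, not only along rays, and the auxiliary directions used at nonsmooth points must be normalized. The corrected nonsingularity assumption is necessary for local convergence.

**Key words:** nonlinear complementarity; least change secant updates; BD-regularity; potential function; superlinear convergence

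## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

Such conditions describe equilibria in mechanics, traffic and economics. For $\lambda\in(0,4)$, the function of Kanzow and Kleinmichel [1],

$$\varphi(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,$$

vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The NCP is therefore the nonsmooth system

$$\Phi(x)=0,\qquad \Phi_i(x)=\varphi(x_i,F_i(x)). \tag{1}$$

Arenas, Martínez and Pérez [2] solve (1) by a generalized Newton iteration in which $F'$ is replaced by a least change secant approximation. Their main result has two parts: local linear convergence with any prescribed ratio [2, Theorem 5.1], and superlinear convergence under an additional condition of Dennis–Moré type [2, Theorem 5.2].

The underlying smooth theory is due to Broyden, Dennis and Moré [3], and was developed for general least change updates in [4], [5]. Related methods for complementarity and KKT systems were analyzed by Sun and Han [6], Qi and Jiang [7], and Lopes, Martínez and Pérez [8]. In particular, it is known that updating only the smooth part of a nonsmooth equation can preserve superlinear convergence; see [6], [7] and Mannel and Rund [9].

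The local proofs known to us make two passes. The first combines bounded deterioration with an induction and a geometric series to obtain linear convergence. The second uses the resulting summability of the errors to show that the matrices become accurate along the steps. Even for Broyden's method on smooth systems, the recent analysis of Lin, Ye and Zhang is arranged this way [10, Lemmas 1 and 2].

Here one pass suffices. We show that a weighted sum $W_k$ of the squared matrix error and the squared iterate error satisfies

$$q_k^2\le W_k-W_{k+1}, \tag{2}$$

where $q_k$ is the ratio of consecutive iterate errors, truncated at $1$. This inequality keeps the iteration near the solution, bounds every ratio, and forces the ratios to zero. The additional condition in [2, Theorem 5.2] is not needed.

Telescoping squared matrix errors goes back to Broyden's work on linear systems [11], and rates of the form $(C/k)^{k/2}$ appear in Griewank [12] and in [10]. The step we have not found in earlier work is the absorption of the nonlinear terms into the same potential, which removes the first pass. No convergence result from the literature is used below.

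The statement in [2] needs a correction. It assumes nonsingularity only for limits of $\Phi'$ along rays, and at a degenerate solution both of its theorems can then fail. We assume nonsingularity for limits along all sequences, and prove that the conclusion of [2, Theorem 5.1] forces this assumption. We also normalize the auxiliary vector used at nonsmooth points. Neither change has any effect at a nondegenerate solution.

Section 2 defines the iteration matrices. Section 3 estimates one step, and Section 4 estimates one update. Section 5 proves (2) and the two theorems. Section 6, which the proof does not use, justifies the corrections, and Section 7 concludes.

## 2 The reformulated system and its iteration matrices

Let $|\cdot|$ be any norm on $\mathbb R^n$. Let $\|\cdot\|$ be the fixed inner product norm on $\mathbb R^{n\times n}$ in which least change is measured. Rescaling it does not alter projections, so we assume $|Av|\le\|A\|\,|v|$.

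The square root in $\varphi$ is a Euclidean norm on $\mathbb R^2$. Hence $\varphi$ is convex, positively homogeneous, and smooth away from the origin. Its gradient is bounded, and

$$\nabla\varphi(tp)=\nabla\varphi(p),\qquad \varphi(p)=\nabla\varphi(p)\cdot p\qquad(p\ne0,\ t>0). \tag{3}$$

Put $\beta(x)=\{i:x_i=F_i(x)=0\}$. Following [2], [13], attach to a point $x$ and a matrix $A$ the coefficients

$$(a_i,b_i)=\begin{cases}\nabla\varphi(x_i,F_i(x)),& i\notin\beta(x),\\[2pt] \nabla\varphi(z_i,(Az)_i),& i\in\beta(x),\end{cases} \tag{4}$$

and the matrix

$$B(x,A)=D_a+D_bA,\qquad D_a=\operatorname{diag}(a_i),\quad D_b=\operatorname{diag}(b_i).$$

The auxiliary vector $z$ may change at every step, subject to

$$|z_i|\ge1\quad(i\in\beta(x)),\qquad \max_j|z_j|\le M, \tag{5}$$

for a fixed $M\ge1$. This allows the indicator vector of $\beta(x)$ and, after scaling, any fixed vector without zero entries. In [2] only $z_i\neq0$ is required, although the constants there depend on $z$. Example 6.2 shows that this is not enough.

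By (3), and because both sides vanish in the rows $i\in\beta(x)$,

$$\Phi(x)=D_ax+D_bF(x). \tag{6}$$

If $\beta(x)=\emptyset$, then $\Phi'(x)=D_a+D_bF'(x)$. If $i\in\beta(x)$, then $\Phi_i$ is not differentiable at $x$, since its directional derivatives in the two directions of the $i$th axis have a positive sum.

## 3 Local theory of one step

### 3.1 Local assumptions

**H1.** The point $x^*$ solves (1).

**H2.** $F'$ is Lipschitz continuous near $x^*$. We write $J=F'(x^*)$.

**H3′.** Every matrix in the following set is nonsingular:

$$\mathcal Z=\Big\{\lim_{j\to\infty}\Phi'(y_j):\ y_j\to x^*,\ \beta(y_j)=\emptyset\Big\}.$$

Assumption H3′ is the usual BD-regularity condition [14]. Assumption H3 of [2] concerns only the subset $\mathcal Z_*$ obtained from $y_j=x^*+t_jz$, with $t_j\downarrow0$ and $z_i\ne0$ for $i\in\beta(x^*)$. If $x^*$ is nondegenerate, that is, $\beta(x^*)=\emptyset$, both sets equal $\{\Phi'(x^*)\}$ and no auxiliary vector is needed near $x^*$.

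### 3.2 The error after one step

Let $U_\delta$ be the set of pairs $(x,A)$ with $|x-x^*|\le\delta$ for which either $\|A-J\|\le\delta$ or $\beta(x)=\emptyset$.

**Lemma 3.1.** *Under H1, H2 and H3′ there are $\delta,K>0$ with the following properties.*

*(i) If $|x-x^*|\le\delta$ and $\|A-J\|\le\delta$, then $B(x,A)$ is nonsingular and $|B(x,A)^{-1}\Phi(x)|\le K|x-x^*|$.*

*(ii) If $(x,A)\in U_\delta$ and $B(x,A)s=-\Phi(x)$, then*

$$|x+s-x^*|\le K\big(|(A-J)s|+|x-x^*|^2\big). \tag{7}$$

*Proof.* Put $G=D_a+D_bJ$. We first show that, for small $\delta$, these matrices have uniformly bounded inverses on $U_\delta$. Otherwise, as they are bounded, there are pairs $(x_j,A_j)\in U_{1/j}$, with auxiliary vectors $z^j$, whose matrices $G_j$ tend to a singular matrix $H$. It suffices to find $y_j\to x^*$ with $\beta(y_j)=\emptyset$ whose coefficients (4) differ by $o(1)$ from those of $(x_j,A_j)$. Then $\Phi'(y_j)\to H$, contrary to H3′.

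If $\beta(x_j)=\emptyset$, take $y_j=x_j$. For the remaining $j$, we have $\beta(x_j+tz^j)=\emptyset$ for small $t>0$. By (3), the coefficients at this point tend to those of $(x_j,F'(x_j))$ as $t\downarrow0$. These in turn differ by $o(1)$ from those of $(x_j,A_j)$, because $A_j-F'(x_j)\to0$ and (5) confines the arguments in the second line of (4) to a compact set avoiding the origin. So $y_j=x_j+t_jz^j$ works for sufficiently small $t_j$.

Next let $h=x-x^*$, $p=(x_i,F_i(x))$ and $p^*=(x_i^*,F_i(x^*))$. We have $(a_i,b_i)\cdot p^*=O(|h|^2)$. This is trivial if $p^*=0$. Otherwise $\varphi$ is smooth near $p^*$, and Taylor's formula and (3) give

$$0=\varphi(p^*)=\varphi(p)+\nabla\varphi(p)\cdot(p^*-p)+O(|h|^2)=(a_i,b_i)\cdot p^*+O(|h|^2).$$

Substituting $x=x^*+h$ and $F(x)=F(x^*)+Jh+O(|h|^2)$ in (6), we obtain, uniformly in $A$ and $z$,

$$\Phi(x)=Gh+O(|h|^2). \tag{8}$$

Finally, $B(x,A)=G+D_b(A-J)$. For small $\delta$, this matrix has a uniformly bounded inverse in case (i), so (8) proves (i). In case (ii), (8) gives $G(h+s)=-D_b(A-J)s+O(|h|^2)$, which proves (7). $\square$

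Estimate (8) is a form of the strong semismoothness established in [1].

## 4 The least change secant family

Let $S$ be a closed convex set of matrices, for instance a subspace as in [2], and put

$$V(x,y)=\{A\in S:\ A(y-x)=F(y)-F(x)\}.$$

**Algorithm 1.** Choose $x_0\in\mathbb R^n$ and $A_0\in\mathbb R^{n\times n}$. For $k=0,1,\dots$, set

$$B_k=B(x_k,A_k),\qquad s_k=-B_k^{-1}\Phi(x_k),\qquad x_{k+1}=x_k+s_k,$$

and let $A_{k+1}$ be the point of $V(x_k,x_{k+1})$ nearest to $A_k$.

This is Algorithm 2 of [2], completed by (4) at points with $\beta(x_k)\ne\emptyset$, where its formulas are undefined. The Frobenius norm gives Broyden's good update when $S=\mathbb R^{n\times n}$, and Schubert's update when $S$ prescribes a sparsity pattern. Broyden's bad update, also mentioned in [2], projects the inverse matrix instead and falls outside this definition.

The last assumption is the one in [2].

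**H4.** There is $\alpha>0$ such that, for all $x,y$ near $x^*$, some $\widehat A\in V(x,y)$ satisfies

$$\|\widehat A-J\|\le\alpha\max\{|x-x^*|,|y-x^*|\}.$$

If $F'$ takes its values in $S$, this follows from H2 by averaging $F'$ over the segment from $x$ to $y$.

**Lemma 4.1.** *Let $\widehat A\in V(x,y)$, and let $A_+$ be the point of $V(x,y)$ nearest to $A$. Then $R=A-A_++\widehat A-J$ satisfies $R(y-x)=(A-J)(y-x)$ and*

$$\|R\|^2\le\|A-J\|^2-\|A_+-J\|^2+\|\widehat A-J\|^2. \tag{9}$$

*Proof.* The first claim holds because $\widehat A$ and $A_+$ agree on $y-x$. Put $\Delta=A-A_+$. Projection onto a convex set gives $\langle\Delta,\widehat A-A_+\rangle\le0$. Hence

$$\begin{aligned}\|R\|^2-\|\widehat A-J\|^2&=\|\Delta\|^2+2\langle\Delta,\widehat A-J\rangle\\&\le\|\Delta\|^2+2\langle\Delta,A_+-J\rangle=\|A-J\|^2-\|A_+-J\|^2.\qquad\square\end{aligned}$$

## 5 Convergence results

Throughout this section H1, H2, H3′ and H4 hold. With $K$ from Lemma 3.1, put $C=5K^2$ and $L=C(1+\alpha^2)$. Decrease $\delta$, keeping $K$ fixed, so that H4 applies within distance $\delta$ of $x^*$ and $4L\delta^2\le1$. Define

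$$\varepsilon_k=|x_k-x^*|,\qquad d_k=\|A_k-J\|,\qquad W_k=2Cd_k^2+2L\varepsilon_k^2,$$

$$\sigma_k=\max\{\varepsilon_k,\varepsilon_{k+1}\},\qquad q_k=\varepsilon_{k+1}/\sigma_k,$$

with $q_k=0$ if $\sigma_k=0$. Note that

$$q_k<1\quad\Longrightarrow\quad\varepsilon_{k+1}=q_k\varepsilon_k. \tag{10}$$

**Lemma 5.1.** *Suppose that $(x_k,A_k)\in U_\delta$, that $B_k$ is nonsingular, and that $\varepsilon_{k+1}\le\delta$. Then $A_{k+1}$ is defined and $q_k^2\le W_k-W_{k+1}$.*

*Proof.* By H4, the closed convex set $V(x_k,x_{k+1})$ contains a matrix $\widehat A$ with $\|\widehat A-J\|\le\alpha\sigma_k$. In particular $A_{k+1}$ exists. Take $R$ from Lemma 4.1. Since $|s_k|\le2\sigma_k$, inequality (7) gives $q_k\le K(2\|R\|+\sigma_k)$. By Cauchy–Schwarz and (9),

$$q_k^2\le C\big(\|R\|^2+\sigma_k^2\big)\le C(d_k^2-d_{k+1}^2)+L\sigma_k^2 .$$

The last term also telescopes, up to a small multiple of $q_k^2$:

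$$\sigma_k^2\le\varepsilon_k^2+\varepsilon_{k+1}^2=\varepsilon_k^2-\varepsilon_{k+1}^2+2\sigma_k^2q_k^2 .$$

As $2L\sigma_k^2\le\frac12$, we get $q_k^2\le\frac12(W_k-W_{k+1})+\frac12q_k^2$. $\square$

**Theorem 5.1.** *Assume H1, H2, H3′ and H4, and let $r\in(0,1)$. There are $\bar\varepsilon,\bar\delta>0$ such that, if $|x_0-x^*|\le\bar\varepsilon$ and $\|A_0-J\|\le\bar\delta$, then Algorithm 1, with auxiliary vectors satisfying (5), is well defined and*

$$|x_{k+1}-x^*|=q_k|x_k-x^*|\quad(k\ge0),\qquad \sum_{k=0}^\infty q_k^2\le r^2 .$$

*In particular, $|x_{k+1}-x^*|\le r|x_k-x^*|$ for every $k$, and $x_k\to x^*$ superlinearly.*

*Proof.* Choose $\eta\in(0,r^2]$ so small that $W_k\le\eta$ implies $d_k\le\delta$ and $(1+K)\varepsilon_k\le\delta$. Choose $\bar\varepsilon,\bar\delta$ so that $W_0\le\eta$.

If $W_k\le\eta$, Lemma 3.1(i) shows that $B_k$ is nonsingular and $\varepsilon_{k+1}\le(1+K)\varepsilon_k\le\delta$. Lemma 5.1 then gives $W_{k+1}\le W_k-q_k^2\le\eta$. Thus every step is defined and $\sum q_k^2\le W_0\le r^2$. Now apply (10). $\square$

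The inequality of arithmetic and geometric means also gives the explicit bound $\varepsilon_k\le(r/\sqrt k)^k\varepsilon_0$ for $k\ge1$.

Theorem 5.2 of [2] concerns a sequence already known to converge, with no assumption on the initial data. The same lemma covers this case.

**Theorem 5.2.** *Assume H1, H2, H3′ and H4. Suppose that Algorithm 1, started from arbitrary $x_0$ and $A_0$, generates a sequence $x_k\to x^*$ with $(x_k,A_k)\in U_\delta$ for all large $k$. This last condition holds, whatever the matrices $A_k$ are, if $\beta(x_k)=\emptyset$ for all large $k$. Then the convergence is superlinear.*

*Proof.* Lemma 5.1 applies from some index $m$ on. Hence $\sum_{k\ge m}q_k^2\le W_m$, so $q_k\to0$, and (10) applies. $\square$

The condition $\beta(x_k)=\emptyset$ is automatic near a nondegenerate solution. It also holds whenever the formulas of Algorithm 2 in [2] are defined. We have not used the additional hypothesis of [2, Theorem 5.2], namely that, for a matrix $H_*\in\mathcal Z_*$,

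$$|(B_{k+1}-H_*)s_k|=o(|s_k|). \tag{11}$$

## 6 Necessity of the assumptions and some examples

We first show that assuming H3′ loses no case in which the local convergence theorem is true.

**Proposition 6.1.** *Assume H1 and H2. If H3′ fails, there are pairs $(y_j,A_j)\to(x^*,J)$ with $\beta(y_j)=\emptyset$ and $B(y_j,A_j)$ singular. Thus, under H1, H2 and H4, the conclusion of Theorem 5.1 holds if and only if H3′ holds.*

*Proof.* Let $\Phi'(y_j)\to H$, where $y_j\to x^*$, $\beta(y_j)=\emptyset$, and $Hv=0$ for some $v\ne0$. Let $(a_i^j,b_i^j)$ be the coefficients at $y_j$. They are bounded away from the origin, since convexity and (3) give $a_i^j+b_i^j\le\varphi(1,1)=\sqrt\lambda-2<0$. Also $a_i^jv_i+b_i^j(Jv)_i\to(Hv)_i=0$.

Project $(v_i,(Jv)_i)$ orthogonally onto the line perpendicular to $(a_i^j,b_i^j)$, and call the result $(v_i^j,u_i^j)$. Then $v^j\to v$ and $u^j\to Jv$. For large $j$ put

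$$A_j=J+\frac{(u^j-Jv^j)(v^j)^T}{(v^j)^Tv^j}.$$

We have $A_j\to J$ and $A_jv^j=u^j$, so $B(y_j,A_j)v^j=0$. The first step from $(y_j,A_j)$ is therefore undefined. $\square$

The argument in [2] passes from rays to arbitrary points by treating $\nabla\varphi$ as Lipschitz continuous. By (3), this fails near the origin. The following examples show that the statements themselves are affected.

In all three, $\lambda=2$, $x=(\xi,1+t)$, and

$$F(x)=(w(t)-\xi,\ t),\qquad x^*=(0,1),\qquad J=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},$$

where $w'$ is Lipschitz and $w(0)=w'(0)=0$. Take $S=\operatorname{span}\{J,E\}$, which contains every $F'(x)$. Then H1, H2 and H4 hold. For $\xi\neq0$,

$$B(x,J+mE)=\begin{pmatrix}(2\xi-w(t))/\nu& m(f/\nu-1)\\0&g'(t)\end{pmatrix}, \tag{12}$$

where $f=w(t)-\xi$, $\nu=\sqrt{\xi^2+f^2}$ and $g(t)=\varphi(1+t,t)$. Taking $m=w'(t)$ and passing to the limit along rays gives $\mathcal Z_*=\{\operatorname{diag}(\pm\sqrt2,-1)\}$. So H3 of [2] holds too.

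**Example 6.1 (H3 does not give local convergence).** Let $w(t)=t^2$. The matrix (12) is singular whenever $\xi=t^2/2\ne0$. This happens arbitrarily near $x^*$, even with $A_0=J$ or $A_0=F'(x_0)$.

**Example 6.2 (condition (5) cannot be dropped).** Let $w=0$, so that $\mathcal Z=\mathcal Z_*$ and H3′ holds. At a point with $\xi=0$, take $A=J+mE$ with $m\ne0$ arbitrarily small, and $z=(1,2/m)$. Then $(z_1,(Az)_1)=(1,1)$, so $a_1=b_1$ and the first column of $B(x,A)$ vanishes.

**Example 6.3 (H3 and (11) do not give superlinear convergence).** The function $g$ is decreasing and strictly convex, with $g(0)=0$ and $g'(0)=-1$. Newton's method for $g$, started just left of $0$, gives a quadratically convergent sequence $-1<t_{-1}<t_0<\dots<0$ with $|t_{j+1}|\le|t_j|/4$. The numbers $\rho_j=(t_{j+1}-t_j)/(t_j-t_{j-1})$ lie in $(0,1)$ and tend to $0$.

We may prescribe any values $w(t_j)=w_j\in[0,t_j^2]$. Indeed, take $w(t)=\sum_jw_j\theta(t/t_j)$, where $\theta$ is smooth, is supported in $(\frac12,2)$, and has $\theta(1)=1$. The summands have disjoint supports and uniformly bounded second derivatives.

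Put $m_j=(w_j-w_{j-1})/(t_j-t_{j-1})$, and start from $x_0=(\xi_0,1+t_0)$ and $A_0=J+m_0E$. By (6), (12) and the secant equation, Algorithm 1 produces $A_j=J+m_jE$ and $x_j=(\xi_j,1+t_j)$, where

$$\xi_{j+1}=c_j\big((1+\rho_j)w_j-\rho_jw_{j-1}\big),\qquad c_j=\frac{\nu_j-f_j}{2\xi_j-w_j}. \tag{13}$$

This is valid as long as $\xi_j\neq0$ and $w_j\ne2\xi_j$. If $0<w_j\le\xi_j$, then $1\le c_j\le2$.

We choose the $w_j$ three at a time, maintaining for $k=0,3,6,\dots$ the conditions

$$0<w_{k-1}\le t_k^2,\qquad 0<3\xi_k<\min\{t_{k+3}^2,\ \rho_kw_{k-1}/2\}. \tag{14}$$

They hold initially with $w_{-1}=t_0^2$ and $\xi_0>0$ small.

1. For $w_k\in[2\xi_k,3\xi_k]$, the factor multiplying $c_k$ in (13) is negative. Thus $\xi_{k+1}\to+\infty$ as $w_k\downarrow2\xi_k$, whereas $w_k=3\xi_k$ gives $\xi_{k+1}\le(\sqrt5-2)w_{k-1}<|t_k|$. Choose $w_k\in(2\xi_k,3\xi_k)$ so that $\xi_{k+1}=|t_k|$.
2. Put $w_{k+1}=w_k$. Then $w_k\le\xi_{k+2}\le2w_k\le2t_{k+3}^2$.
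3. With $\rho=\rho_{k+2}$, choose $w_{k+2}\in(\rho w_k/(1+\rho),\ \rho w_k)$ near the left endpoint. Then $\xi_{k+3}$ is positive and as small as we wish, which restores (14).

The iteration is well defined, $\beta(x_j)=\emptyset$ for all $j$, and $x_j\to x^*$. In the maximum norm, $\varepsilon_{k+1}=\varepsilon_k=|t_k|$ for $k=0,3,6,\dots$, so the convergence is not superlinear.

Nevertheless, (11) holds with $H_*=\operatorname{diag}(\sqrt2,-1)$. The second column of $B_{j+1}-H_*$ tends to zero, since $m_j\to0$. Along $j=k$ and $j=k+1$, so does the first column, since $w_{j+1}/\xi_{j+1}\to0$. Along $j=k+2$, the first column is bounded and $|\xi_{j+1}-\xi_j|\le2t_{j+1}^2=o(|s_j|)$.

## 7 Conclusions

Under H1, H2, H3′ and H4, with the normalization (5), the local theory of these methods rests on two estimates: (7) for a step and (9) for a projection. Together they give the decreasing potential (2), from which well-definedness, linear convergence and superlinear convergence follow at once. Assumption H3′ cannot be weakened in the local theorem. We have not treated inverse updates or norms that change with the iteration, and it would be useful to know how far the same potential extends to them.
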